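\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\de\delta
\let\ep\varepsilon
\let\le\leqslant
\let\ge\geqslant
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathcal E}
\newcommand{\ee}{\mathbf e}
\newcommand{\hh}{\bar h}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The order of $mm$-entropy of a general L\'evy process in Skorokhod space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order of the $mm$-entropy $H^{mm}(\ep,\de)$ in Skorokhod space, for fixed $\de$ and $\ep\to0$, is found for every L\'evy process in $\R^d$ other than a compound Poisson process with drift. Up to constant factors in its value and in $\ep$, the entropy equals an explicit function of the L\'evy triplet. The constants depend only on $d$ and $\de$, and no regularity of the L\'evy measure is assumed. It follows that the upper growth exponent of the entropy is the Blumenthal--Getoor index. The formula also gives the order for $\alpha$-stable processes with $\alpha\ge1$, which was left open by Khamzin and Lifshits.
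\end{abstract}

\section{Introduction}

\subsection{$mm$-entropy: definition and earlier results}

Consider a separable metric space with a Borel probability measure. For $\ep>0$ and $0<\de<1$, let $N^{mm}(\ep,\de)$ be the least number of closed balls of radius $\ep$ whose union has measure at least $1-\de$. The \emph{$mm$-entropy} of the space is
\[
 H^{mm}(\ep,\de):=\ln N^{mm}(\ep,\de).
\]
The notion goes back to Shannon \cite[Appendix 7]{Shannon}. A version based on partitions into sets of small diameter was studied by Posner, Rodemich and Rumsey \cite{PRR}. Since $H^{mm}$ is preserved by measure preserving isometries, it serves to distinguish metric measure spaces; see \cite{VVZ} for its role in ergodic theory.

For Gaussian measures on Banach spaces, $mm$-entropy was evaluated by Vershik and Lifshits \cite{VL} and by Tadevosian \cite{Tad}. Khamzin and Lifshits \cite{KL} turned to jump processes. For a real $\alpha$-stable L\'evy process with $\alpha<1$, considered in Skorokhod space, they proved that
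\[
 H^{mm}(\ep,\de)\asymp \ep^{-\alpha}|\ln\ep|,\qquad \ep\to0,
\]
and they asked for the true order when $\alpha\ge1$.

General L\'evy processes have been studied in the related coding problem with $L^p$-norm distortion. Luschgy and Pag\`es \cite{LP} obtained quantization rates, and compound Poisson processes were treated in \cite{ADSV}. Aurzada and Dereich \cite{AD} found two-sided bounds for real L\'evy processes in terms of the triplet. Their complexity function always includes the number of jumps exceeding $\ep$ and the variance of the remaining part divided by $\ep^2$.

The present article solves the general problem for the Skorokhod distance. The answer has a different structure. This distance detects every large jump, however short-lived its effect, but it also allows a change of time, which can erase randomness. As a result, the entropy may be smaller by a power of $\ep$ than either of the two quantities just mentioned.

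\subsection{L\'evy processes and Skorokhod space}

Let $X$ be a L\'evy process in $\R^d$ with Gaussian covariance matrix $\Sigma$, L\'evy measure $\nu$ and arbitrary drift. Our only assumption is
\begin{equation}\label{standing}
 \Sigma\ne0\qquad\text{or}\qquad \nu(\R^d)=\infty .
\end{equation}
It excludes just the compound Poisson processes with drift. For those, rounding the times and sizes of the jumps gives $H^{mm}(\ep,\de)=O(|\ln\ep|)$.

From now on $H^{mm}$ refers to the law of $X$ on the space of c\`adl\`ag functions $[0,1]\to\R^d$ with the $J$-distance
\[
 \rho(f,g)=\inf_\lambda\max\Big\{\sup_t|f(\lambda(t))-g(t)|,\ \sup_t|\lambda(t)-t|\Big\}.
\]
Here $\lambda$ runs over the increasing homeomorphisms of $[0,1]$, and $|\cdot|$ is the Euclidean norm.

It is convenient to work with the \emph{graph} $Z(t)=(t,X(t))$. This is a L\'evy process in $\R^n$, $n=d+1$, and we identify its L\'evy measure with $\nu$. For $u>0$ put $F_u=\{x:|x|>u\}$, and let $Y_u$ be the process $Z$ with the jumps belonging to $F_u$ removed. Define
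\begin{gather*}
 G(u)=\nu(F_u),\qquad b(u)=\E\, Y_u(1),\qquad \ee(u)=b(u)/|b(u)|,\\
 s^2(u)=\tr\Sigma+\int_{|x|\le u}|x|^2\nu(dx),\\
 s_\parallel^2(u)=\Var\langle \ee(u),Y_u(1)\rangle,\qquad s_\perp^2(u)=s^2(u)-s_\parallel^2(u),\\
 V(u)=\frac{s^2(u)}{u^2}+G(u),\qquad \Lambda(u)=\frac{|b(u)|}{u}+V(u).
\end{gather*}
The first coordinate of $b(u)$ equals $1$, and the others form the truncated drift of $X$. The function $\Lambda$ is Pruitt's function \cite{Pruitt} of the graph. We also need the Cram\'er--Lundberg exponent of the motion along the drift,
\[
 \theta(u)=\sup\big\{y\ge0:\ \E\exp\big(-y\langle\ee(u),Y_u(1)\rangle/u\big)\le1\big\}\in[0,\infty].
\]
Finally, for a Borel set $F$ with $\nu(F)<\infty$ let
\[
 \EE_u(F)=\sum_Q\nu(F\cap Q)\,\ln\Big(e+\frac{\Lambda(u)}{1+\nu(F\cap Q)}\Big),
\]
where $Q$ runs over the cubes $uk+[0,u)^n$, $k\in\Z^n$. This is the cost of recording the sizes of the jumps from $F$ and their places on the graph.

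\subsection{The main result}

We compare two ways of describing a path with precision $u$. In the first, the graph is viewed as moving in the direction $\ee(u)$. Fluctuations in this direction are absorbed by a time change unless they make the path turn back. One pays for transversal fluctuations, backward excursions and large jumps:
\[
 \Phi_0(u)=\frac{s_\perp^2(u)}{u^2}+\Lambda(u)\,e^{-2\theta(u)}+\EE_u(F_u).
\]
In the second, the graph is viewed as a staircase with nearly equal steps. Let $A\subset F_u$ be a Borel set of diameter at most $u$ with $\nu(A)>0$, and let $x_A=\nu(A)^{-1}\int_Ax\,\nu(dx)$. One pays for the deviations of the steps from their mean and for the large jumps outside $A$:
\[
 \Phi_A(u)=\frac1{u^2}\Big(s^2(u)+\frac{|b(u)|^2}{\nu(A)}+\int_A|x-x_A|^2\nu(dx)\Big)+\EE_u(F_u\setminus A).
\]
With the convention $\inf\emptyset=\infty$, put
\[
 \varphi(u)=\min\Big\{\Phi_0(u),\ \inf_A\Phi_A(u)\Big\},\qquad \Phi(\ep)=\inf_{0<u\le\ep}\varphi(u).
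\]
The main result says that no description is essentially cheaper than these.

\begin{theorem}\label{th1}
For every $d\ge1$ and $\de\in(0,1)$ there is a constant $C=C(d,\de)$ with the following property. For every L\'evy process $X$ in $\R^d$ satisfying \eqref{standing} and all $0<\ep<\ep_0(X,\de)$,
\[
 C^{-1}\,\Phi(C\ep)\le H^{mm}(\ep,\de)\le C\,\Phi(\ep/C).
\]
\end{theorem}

The Blumenthal--Getoor index \cite{BG} is $\beta=\inf\{p\ge0:\int_{|x|\le1}|x|^p\nu(dx)<\infty\}$ if $\Sigma=0$; we set $\beta=2$ if $\Sigma\ne0$. By the next result, it is an invariant of the metric measure space.

\begin{corollary}\label{cor1}
Under \eqref{standing}, for every $\de\in(0,1)$,
\[
 \limsup_{\ep\to0}\frac{\ln H^{mm}(\ep,\de)}{|\ln\ep|}=\beta .
\]
\end{corollary}

For familiar classes of processes the formula simplifies.

\begin{corollary}\label{cor2}
Assume \eqref{standing} and fix $\de\in(0,1)$. The following hold as $\ep\to0$, with constants depending on $X$ and $\de$.
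\begin{enumerate}
\item[a)] If $X$ is symmetric or has bounded variation, then $\Phi$ in Theorem \ref{th1} may be replaced by
$\Psi(u):=s^2(u)/u^2+\EE_u(F_u)$.
\item[b)] If $\Sigma\ne0$, then $H^{mm}(\ep,\de)\asymp\ep^{-2}$.
\item[c)] If $\Sigma=0$ and $G$ is regularly varying at zero with index $-\alpha$, $0<\alpha<2$, then
\[
 H^{mm}(\ep,\de)\asymp G(\ep)\,\ln\Big(e+\frac{|b(\ep)|}{\ep\, G(\ep)}\Big).
\]
\end{enumerate}
\end{corollary}

For the gamma process, a) gives the order $|\ln\ep|^2$. For a non-deterministic $\alpha$-stable process in $\R^d$, b) and c) give
\[
 H^{mm}(\ep,\de)\asymp
 \begin{cases}
 \ep^{-\alpha}|\ln\ep|, & \alpha<1,\\
 \ep^{-1}\ln|\ln\ep|, & \alpha=1,\ \int_{1<|x|\le2}x\,\nu(dx)\ne0,\\
 \ep^{-1}, & \alpha=1,\ \int_{1<|x|\le2}x\,\nu(dx)=0,\\
 \ep^{-\alpha}, & 1<\alpha\le2 .
 \end{cases}
\]
For $d=1$, the first line is the theorem of \cite{KL}, and the others answer the question asked there. In general $\Psi$ does not give the correct order; see Section \ref{s:examples}.

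The lower bound of Theorem \ref{th1} is proved in Section \ref{s:lower} and the upper bound in Section \ref{s:upper}. Three auxiliary lemmas and the corollaries are proved in Section \ref{s:proofs}. The last section lists some remaining questions.

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d$ and $\de$, unless stated otherwise. Processes are defined for all $t\ge0$, and filtrations satisfy the usual conditions.

\section{The lower bound for $mm$-entropy}\label{s:lower}

\subsection{Reduction to the unit scale}

Call two c\`adl\`ag functions $f,g:[0,1]\to\R^n$ \emph{$r$-close} if $\sup_t|f(\lambda(t))-g(t)|\le r$ for some increasing homeomorphism $\lambda$. At matched times their left limits then differ by at most $r$, and their jumps by at most $2r$. Consider families of events whose union has probability at least $1-\de$ and within each of which any two paths of $Z$ are $r$-close. Let $h(r)=h(r,\de)$ be the logarithm of the least size of such a family.

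Two paths in one $\rho$-ball of radius $\ep$ have $3\ep$-close graphs. Two paths with $\ep$-close graphs are at $\rho$-distance at most $\ep$. Hence
\begin{equation}\label{hH}
 h(3\ep)\le H^{mm}(\ep,\de)\le h(\ep).
\end{equation}

The functions $h,G,V,\Lambda,\theta,\varphi$ of the process $Z/\ep$ at the point $u$ equal those of $Z$ at $\ep u$. We may therefore work at the unit scale. Except when we return to $X$, in Sections \ref{s:lower} and \ref{s:upper} the letter $Z$ denotes \emph{any L\'evy process in $\R^n$ with $|b(u)|\ge1$ for all $u$}. We omit the argument or index $u$ when $u=1$, and call a jump \emph{large} if it belongs to $F_1$. For $x\in\R^n$ we write $x^\parallel=\langle\ee,x\rangle$ and $x^\perp=x-x^\parallel\ee$. Put
\[
 \hh(r)=h(r)+\ln(e+\Lambda).
\]

\begin{proposition}\label{prop}
There is $c=c(d,\de)\in(0,1)$ such that every such $Z$ satisfies $\varphi(u)\lesssim\hh(c)$ for some $u\in[c,1]$.
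\end{proposition}

The logarithmic term is removed by the next lemma, proved in Section \ref{s:proofs}.

\begin{lemma}\label{l:log}
For the graph of a process satisfying \eqref{standing}, $\varphi(u)/|\ln u|\to\infty$ as $u\to0$.
\end{lemma}

Apply the proposition to the graph of $X$ divided by $\ep$. Since $\Lambda(\ep)=O(\ep^{-2})$, Lemma \ref{l:log} and \eqref{hH} show that for every small $\ep$
\begin{equation}\label{lowerlocal}
 \varphi(u)\lesssim H^{mm}(c\ep/3,\de)\qquad\text{for some }u\in[c\ep,\ep].
\end{equation}
This implies the lower bound of Theorem \ref{th1}. The rest of the section proves the proposition.

\subsection{Elementary estimates, typical paths and tests}

For $u\le1$ we have $V\le V(u)\le V/u^2$ and $|b(u)-b|\le\min\{G(u),s^2/u\}$. Consequently
\begin{equation}\label{scales}
 \Lambda/2\le\Lambda(u)\le2\Lambda/u^2 .
\end{equation}
The function $\mu\mapsto\mu\ln(e+\Lambda/(1+\mu))$ increases, and its ratio to $\mu$ decreases. Thus $\EE$ is a monotone subadditive set function, and
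\begin{equation}\label{Elow}
 \EE(F)\ge\nu(F)\ln\Big(e+\frac{\Lambda}{1+\nu(F)}\Big)\ge\nu(F).
\end{equation}

For $0<a\le1$, the \emph{$a$-exit times} of a path $z$ are defined by $\sigma_0=0$ and $\sigma_{j+1}=\inf\{t>\sigma_j:|z(t)-z(\sigma_j)|\ge a\}$. If $|z(t')-z(t)|\ge2a$, then $(t,t']$ contains one of them. For $Z$, Kolmogorov's inequality gives $\prob(\sigma_1\le t)\le4\Lambda t/a^2$; this bound is trivial if $|b|t>a/2$. So the i.i.d.\ gaps exceed $a^2/(8\Lambda)$ with probability at least $1/2$, and Wald's identity yields
\begin{equation}\label{exits}
 \E\,\#\{j:\sigma_j\le1\}\lesssim\Lambda/a^2 .
\end{equation}

We use two inequalities of Esseen \cite{Esseen}. For i.i.d.\ real random variables $\xi_1,\xi_2,\dots$,
\begin{align}
 \sup_x\prob(|\xi_1-x|\le2)&\lesssim\int_{-1}^1|\E e^{iy\xi_1}|\,dy,\label{Es1}\\
 \sup_x\prob(|\xi_1+\dots+\xi_k-x|\le1)&\lesssim\big(k\,\E\min\{1,|\xi_1-\xi_2|^2\}\big)^{-1/2}.\label{Es2}
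\end{align}

As in \cite{KL}, we restrict attention to \emph{typical} paths. In each argument they are defined by at most five conditions, each failing with probability at most $(1-\de)/10$. Conditions of the form $\xi\lesssim\E\xi$ are always available by Markov's inequality. Suppose that, for every fixed typical path $z$,
\[
 \prob(Z\text{ is typical and $r$-close to }z)\le e^{-x}.
\]
Choosing a typical path in each event of an optimal family that contains one, we obtain
\begin{equation}\label{principle}
 x\le h(r)+\ln\frac{2}{1-\de}.
\end{equation}

Such probabilities will be estimated by \emph{tests}. A test starts at a stopping time and ends at a later one, when its outcome becomes known. Suppose that $M$ tests do not overlap, and that each is passed with conditional probability at most $p$ given the past at its start. Then all are passed with probability at most $p^M$. Our tests depend on $z$, and a path close to $z$ passes them without overlaps. For other paths, a test is delayed until the previous one is over, and a test that never starts or ends is failed.

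Usually the start of a test can be recognized from the preceding ones. At $J$ exceptional places we need a \emph{hint}. This is the index of a member of a fixed increasing sequence of stopping times, of which a typical path has at most $L$ in $(0,1]$. Successive hints do not decrease, so a union bound over them costs a factor $\binom{L+J}{J}$. If $J\lesssim1+g$ and $L\lesssim\Lambda$, then
\begin{equation}\label{hints}
 \ln\binom{L+J}{J}\lesssim\ln(e+\Lambda)+g\ln\Big(e+\frac\Lambda{1+g}\Big).
\end{equation}

Below, $r\le1/20$ and $\hh=\hh(r)$.

\subsection{The cost of individual jumps}

The first lemma develops the jump matching argument of \cite{KL}. Let $Z^F$ denote $Z$ with the jumps belonging to $F$ removed.

\begin{lemma}\label{l:jumps}
Let $F\subset F^+\subset F_{1/8}$ be Borel sets such that $F^+$ contains the closed ball of radius $1/10$ around each point of $F$.
\begin{enumerate}
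\item[a)] We have $\EE(F)\lesssim\hh+\Lambda$.
\item[b)] There is $c_1=c_1(d,\de)>0$ with the following property. If $\nu(F^+)\le c_1\Lambda$ and, for some unit vector $\mathbf f$,
\begin{equation}\label{ballistic}
 \ln\E\exp\big(-\langle\mathbf f,Z^F(1)\rangle\big)\le-\Lambda/8,
\end{equation}
then $\nu(F)\lesssim\hh$ and $\EE(F)\lesssim\hh+\nu(F^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g=\nu(F)$ and $g^+=\nu(F^+)\le64\Lambda$. We may assume $g>0$. Let $T_1<T_2<\dots$ be the times of the jumps from $F$. We use a number $B\in[g,64\Lambda]$ such that $Z(T_1-)$ falls into any ball of radius $r$ with probability at most $g/B$.

In a) take $B=g$. In b) take $B=\Lambda/24$ and $c_1\le1/24$. Indeed, \eqref{ballistic} gives $\prob(|Z^F(t)|\le2r)\le e^{1-\Lambda t/8}$. By the strong Markov property, the mean time spent by $Z^F$ in any ball of radius $r$ is then at most $8e/\Lambda\le1/B$. The time $T_1$ is independent of $Z^F$ and has density at most $g$, so $B$ has the required property.

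Let $\mu_Q=\nu(F\cap Q)$. For $x\in F\cap Q$ put
\[
 w(x)=\ln\frac{1+B}{1+\mu_Q}\in[0,\ln(1+B)],
\]
and note that $\mu_Qe^{w(x)}\le B$. Let $N=\#\{i:T_i\le1\}$ and $W=\sum_{i\le N}w(\Delta Z(T_i))$. Then $\Var N=g$ and $\Var W\le\ln(1+B)\,\E W$. By the Markov and Chebyshev inequalities, for a suitable constant $C_0$ we may call a path typical if it has at most $C_0g^+$ jumps from $F^+$ and
\[
 N\ge g/2-C_0,\qquad W\ge\E W/2-C_0\ln(e+\Lambda).
\]

Fix a typical $z$. If $Z$ is $r$-close to $z$, its jumps from $F$ are matched, in order, with a subset of the jumps of $z$ from $F^+$. Given a subset of size $k$, each $Z(T_i-)$, $i\le k$, must lie in a prescribed ball of radius $r$. Each $\Delta Z(T_i)$ must lie in a prescribed ball of radius $2r$, which meets at most $2^n$ cubes. The event $I$ defined by these requirements satisfies
\[
 \prob(I)\le(g/B)^k,\qquad \E\Big[\mathbf 1_I\exp\sum_{i\le k}w(\Delta Z(T_i))\Big]\le2^{nk}.
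\]
Summing over the subsets, we get
\begin{align*}
 \prob(Z\text{ is $r$-close to }z,\ W\ge x)&\le e^{-x}(1+2^n)^{C_0g^+},\\
 \prob(Z\text{ is $r$-close to }z,\ N\ge x)&\le e^{-x}(1+eg/B)^{C_0g^+}.
\end{align*}
The first bound and \eqref{principle} give $\E W\lesssim\hh+g^+$. Since
\[
 \EE(F)\le\E W+g\ln\Big(e+\frac{\Lambda}{1+B}\Big),
\]
both estimates of $\EE(F)$ follow. In b), for small $c_1$, the second bound is at most $e^{-x+g/4}$. Taking $x=g/2-C_0$ gives $g\lesssim\hh$.
\end{proof}

Part a) with $F=F_1$ shows that always
\begin{equation}\label{crude}
 \Phi_0\lesssim\hh+\Lambda .
\end{equation}

\subsection{Processes dominated by the drift}

\begin{lemma}\label{l:line}
There is $K=K(d,\de)$ such that $|b|\ge KV$ implies $\Phi_0\lesssim\hh$.
\end{lemma}

\begin{proof}
We bound the three terms of $\Phi_0$ in turn, taking $K$ as large as needed.

\emph{1) Large jumps.} For $u\in\{1,1/2\}$, the inequality $e^{-y}-1+y\le y^2$ for $|y|\le1$ gives
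\[
 \ln\E\exp\big(-\langle\ee,Y_u(1)\rangle\big)\le-|b|+3s^2\le-\Lambda/8 .
\]
In particular $\theta\ge1$. Also $G(1/4)\le16V\le c_1\Lambda$. Lemma \ref{l:jumps}\,b) for $(F,F^+)=(F_{1/2},F_{1/4})$ gives $G(1/2)\lesssim\hh$. For $(F_1,F_{1/2})$ it then gives
\begin{equation}\label{linejumps}
 G\le\EE(F_1)\lesssim\hh .
\end{equation}

\emph{2) Gates.} Let $D\ge12$ and $M=\lfloor|b|/(2D)\rfloor$, and suppose that $M\ge8$. For $1\le i\le M$ let $t_i$ be the first time when $Y^\parallel\ge iD$. Thus $Y^\parallel(t_i)\in[iD,iD+1]$. The $i$-th \emph{gate} is the interval $[t_i,t_i+10/|b|]$. Call it \emph{regular} if on this interval
\[
 |Z(t)-Z(t_i)-(t-t_i)b|\le1/10 .
\]
A regular gate ends before $t_{i+1}$. A gate is irregular with probability at most $10(100s^2+G)/|b|\le1000/K$. By Chebyshev's inequality, $\prob(t_M>3/4)\le16/K$. So we may call a path typical if $t_M\le3/4$, at most $M/8$ gates are irregular, and the path has $\lesssim G$ large jumps and $\lesssim\Lambda$ $1$-exit times.

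Fix a typical $z$. From now on the $t_i$ and the gates are those of $z$, and $l_i=z^\parallel(t_i)$. Let $Z$ be typical with $|Z(\lambda(t))-z(t)|\le r$. On a regular gate,
\[
 |Z(\lambda(t))-z(t_i)-(t-t_i)b|\le1/5 .
\]
Let $S_i$ be the first time after $\lambda(t_i)$ when $Z^\parallel\ge l_i+4$. The last inequality implies:
\begin{enumerate}
\item[(i)] $Z^\parallel(S_i)\in[l_i+4,l_i+5]$ and $|Z^\perp(S_i)-z^\perp(t_i)|\le1$;
\item[(ii)] the process $Y^\parallel(S_i+\cdot)-Y^\parallel(S_i)$ leaves $(-1,2)$ upwards, and does so within the image of the gate under $\lambda$.
\end{enumerate}

The times $S_i$ can be recognized without knowing $\lambda$. Let $j$ be the preceding regular gate. If $z$ has no large jump in $(t_j,t_i]$, then $z^\parallel\le l_i$ on $[t_j,t_i]$. In this case $S_i$ is the first time after $S_j$ when $Z^\parallel\ge l_i+4$. Otherwise, and for the first regular gate, we use a hint. The interval $(\lambda(t_i),S_i]$ contains a $1$-exit time $\sigma$ of $Z$, and $S_i$ is the first time $t\ge\sigma$ with $Z^\parallel(t)\ge l_i+4$.

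For fixed hints these rules define stopping times. There are $\lesssim1+G$ hints. By \eqref{hints}, \eqref{Elow} and \eqref{linejumps}, the logarithm of the number of their possible values is $\lesssim\hh$.

\emph{3) Backward excursions.} We show that $\Lambda e^{-2\theta}\lesssim\hh$. Take $D=12$. The claim is trivial if $M<8$ or $\theta=\infty$. Otherwise $M\gtrsim\Lambda$ and $\exp(-\theta Y^\parallel)$ is a martingale. Let $q$ be the probability that $Y^\parallel$ leaves $(-1,2)$ downwards. Since the jumps of $Y$ are bounded by $1$, optional stopping gives $1\le qe^{2\theta}+e^{-2\theta}$. Hence $q\ge e^{-2\theta}/2$.

By (ii), each regular gate provides a test that is passed with probability $1-q$. Now \eqref{principle} yields $qM\lesssim\hh$, as required.

\emph{4) Transversal fluctuations.} Put $v=s_\perp^2$. Some coordinate of $Y^\perp(t)$ has variance at least $vt/n$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$, its characteristic function is bounded in modulus by $\exp(-y^2vt/(3n))$ on $[-1,1]$. By \eqref{Es1} there is $K_1=K_1(d)\ge1$ such that, whenever $vt\ge K_1/2$, the vector $Y^\perp(t)$ falls into any ball of radius $2$ with probability at most $1/8$.

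In view of \eqref{linejumps}, we may assume $v\ge C_2(1+G)$ with a large constant $C_2$. Take
\[
 T=K_1/v,\qquad D=|b|T\ge K_1K,\qquad \gamma=1/(16K_1).
\]
Then $M=\lfloor v/(2K_1)\rfloor\ge8$. For large $C_2$ there are at least $M/2$ indices $i$ such that the gates $i-1$ and $i$ are regular and $z$ has no large jump in $(t_{i-1},t_i]$. For each of them, consider the test that starts at $S_{i-1}$, ends at $S_i$, and checks (i) at both times.

If (i) holds at the start, then $Z^\parallel$ has to rise by an amount between $D-2$ and $D+1$. Restart the process at $S_{i-1}$ and consider three events:
\begin{itemize}
\item there is no large jump before time $2T$;
\item $\big|Y^\parallel(t)-|b|t\big|<\gamma D/2$ for all $t\le2T$;
\item $|Y^\perp(t)-Y^\perp((1-\gamma)T)|<1$ whenever $|t-T|\le\gamma T$.
\end{itemize}
They fail with probabilities at most $2K_1/C_2$, $8/(K\gamma^2)$ and $2\gamma K_1$, respectively. Each of these is at most $1/8$. Since $\gamma D/2\ge K/32\ge2$, on the first two events the test lasts between $(1-\gamma)T$ and $(1+\gamma)T$. If the third also occurs, passing the test forces $Y^\perp((1-\gamma)T)$ into a ball of radius $2$ determined by the past.

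So each test is passed with conditional probability at most $1/2$. By \eqref{principle}, $M\lesssim\hh$, that is, $v\lesssim\hh$.
\end{proof}

\subsection{Processes with many large jumps}

\begin{lemma}\label{l:stairs}
For every $\eta\in(0,1)$ there are $r_1>0$ and $C_1$, depending on $\eta,d,\de$, such that $G\ge\eta\Lambda$ implies $\varphi(u)\le C_1\hh(r_1)$ for some $u\in[1/8,1/4]$.
\end{lemma}

\begin{proof}
The number $r$ will be chosen below. Averaging over $u$ and using $G(1/16)\le256\Lambda$, we find $u\in[1/8,1/4]$ with
\[
 \nu\{u(1-2r)<|x|\le u(1+2r)\}\lesssim r\Lambda .
\]
Replace $Z$ by $Z/u$. Put $\eta'=\eta/128$ and $\Gamma=\{1-2r<|x|\le1+2r\}$. By \eqref{scales}, the new process satisfies
\[
 G\ge G(4)\ge\eta'\Lambda,\qquad g_0:=\nu(\Gamma)\lesssim r\Lambda .
\]
It suffices to bound its $\varphi(1)$ by a multiple of its $\hh(r)$, and then to take $r_1=r/8$.

Let $T_1$ be the time of the first large jump. Write $Z(T_1)=\zeta+\xi$, where $\zeta=Y(T_1)$ and $\xi=\Delta Z(T_1)$ are independent. A tilde will denote the difference of two independent copies. Put
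\[
 f(x)=\min\{1,|x|^2\},\qquad \varkappa=\E f(\tilde\zeta+\tilde\xi).
\]

\emph{1) The walk observed at large jumps.} We claim that, with a constant independent of $r$ and $\eta$,
\begin{equation}\label{walk}
 G\varkappa\lesssim\hh+g_0\ln\Big(e+\frac{\Lambda}{1+g_0}\Big).
\end{equation}
We may assume that $\varkappa>0$ and that $G$ exceeds a large constant. Apply \eqref{Es2} to a suitable coordinate. It gives a positive integer $k\lesssim1/\varkappa$ such that a sum of $k$ independent copies of $Z(T_1)$ falls into any unit ball with probability at most $1/2$. Call a path typical if its number of large jumps is at least $G/2$ and is $\lesssim G$, and if it has $\lesssim g_0$ jumps from $\Gamma$.

Fix a typical $z$ and put $M=\lfloor G/(2k)\rfloor$. Let $t_0=0$ and, for $1\le i\le M$, let $t_i$ be the time of the $ik$-th large jump of $z$. Call the block $[t_{i-1},t_i]$ regular if it contains no jump from $\Gamma$. All but $\lesssim g_0$ blocks are regular.

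If $Z$ is $r$-close to $z$, then on a regular block the large jumps of the two paths correspond bijectively. Hence $\lambda(t_{i-1})$ is zero or a large jump time of $Z$, and $\lambda(t_i)$ is the $k$-th large jump time after it. The requirement $|Z(\lambda(t_i))-z(t_i)|\le r$ is a test passed with probability at most $1/2$. A hint, namely the index of a large jump of $Z$, is needed only after an irregular block. Since $M+1\gtrsim G\varkappa$, the claim follows from \eqref{principle} and \eqref{hints}.

\emph{2) Consequences of small $\varkappa$.} We show that if $\varkappa\le1/8$, then for some $a\in\R^n$
\begin{equation}\label{structure}
 s^2+\frac{|b|^2}{G}+\int_{F_1}f(x-a)\,\nu(dx)\lesssim G\varkappa .
\end{equation}
Since $f(x)\le f(x+y)+f(x-y)$, symmetry gives $\E f(\tilde\xi)\le2\varkappa$ and $\E f(\tilde\zeta)\le2\varkappa$. The first inequality yields a point $a$ with $\E f(\xi-a)\le2\varkappa$.

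Let $\E e^{i\langle y,Y(t)\rangle}=e^{-t\psi(y)}$. The characteristic function of $\zeta$ is $(1+\psi/G)^{-1}$. For $|y|=1$ the second inequality gives $1-|1+\psi(y)/G|^{-2}\le4\varkappa$, whence
\[
 2\operatorname{Re}\psi(y)/G+|\psi(y)|^2/G^2\le8\varkappa .
\]
On the other hand, $\operatorname{Re}\psi(y)\ge\frac13\Var\langle y,Y(1)\rangle$ and $|\psi(y)+i\langle y,b\rangle|\le s^2$. Therefore $s^2\lesssim G\varkappa$ and $|b|\lesssim G\sqrt\varkappa$. This proves \eqref{structure}.

\emph{3) The case $\varkappa<\gamma$.} Here $\gamma=\gamma(\eta,d,\de)>0$ is small and does not depend on $r$. Put $F'_u=\{x:|x|>u,\ |x-a|>u\}$. By \eqref{structure},
\[
 \nu(F'_{1/8})\lesssim\gamma G,\qquad |b|+s^2\lesssim\sqrt\gamma\,G .
\]
As $G(4)\ge\eta'\Lambda$, for small $\gamma$ we obtain the following: $|a|>3$; $\nu(F'_{1/8})\le c_1\Lambda$; and the ball $\{|x-a|\le1/8\}$ has $\nu$-measure at least $\Lambda/2$.

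Let $F=F'_u$ with $u\in\{1/2,1/4\}$, and let $\mathbf f=a/|a|$. The process $Z^F$ is the sum of $Y_u$ and the jumps lying within distance $u$ of $a$. So the left side of \eqref{ballistic} is at most
\[
 |b|+5s^2-(1-e^{-2})\Lambda/2\le-\Lambda/8 .
\]
Two applications of Lemma \ref{l:jumps}\,b) give first $\nu(F'_{1/4})\lesssim\hh$ and then $\EE(F'_{1/2})\lesssim\hh$. Since $\Gamma\subset F'_{1/2}$, it follows from \eqref{walk} and \eqref{Elow} that $G\varkappa\lesssim\hh$.

Take $A=\{|x-a|\le1/2\}$. Then $A\subset F_1$, $\nu(A)\ge G/2$ and $F_1\setminus A\subset F'_{1/2}$. By \eqref{structure},
\[
 \Phi_A\lesssim G\varkappa+\EE(F'_{1/2})\lesssim\hh .
\]

\emph{4) The case $\varkappa\ge\gamma$.} Now \eqref{walk} gives $\gamma\eta'\Lambda\lesssim\hh+\Lambda r|\ln r|$. Choose $r=r(\eta,d,\de)$ so small that the last term is absorbed by the left side. Then $\Lambda\lesssim\hh/(\gamma\eta')$, and \eqref{crude} completes the proof.
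\end{proof}

\subsection{Nearly Gaussian processes}

\begin{lemma}\label{l:gauss}
Let $K$ be as in Lemma \ref{l:line}. There are $u_0\in(0,1)$ and $r>0$, depending on $d$ and $\de$, such that $|b|\le KV$ and $G(u_0)\le2u_0\Lambda$ imply $\Phi_0\lesssim\hh(r)$.
\end{lemma}

\begin{proof}
By \eqref{crude}, it suffices to prove $\Lambda\lesssim\hh$. We have $\Lambda/(K+1)\le V\le s^2(u_0)+G(u_0)$. Hence, for small $u_0$,
\[
 \Lambda/(2K+2)\le s^2(u_0)\le\Lambda,\qquad |b(u_0)|\le2\Lambda .
\]
Let $\xi$ be a coordinate of $Z$ in which $Y_{u_0}$ has the largest variance. With probability at least $1-2u_0$, the process $\xi(t/\Lambda)$, $t\le1$, coincides with a L\'evy process whose jumps are bounded by $u_0$. At time $1$, the latter has mean in $[-2,2]$ and variance in $[1/(n(2K+2)),1]$.

By the functional central limit theorem for processes with independent increments \cite{Skor}, any sequence of such processes with $u_0\to0$ has a subsequence converging in law to a non-degenerate Brownian motion with drift. The maximum of the limit on $[0,1]$ has no atoms and a.s.\ exceeds both endpoint values. Put $m=\sup_{t\le1/\Lambda}\xi(t)$. Arguing by contradiction, we obtain two statements, uniform in $Z$:
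\begin{enumerate}
\item[(i)] there is $a\in(0,1)$ such that, for all small $u_0$,
\[
 \prob\big(m\le\max\{0,\xi(1/\Lambda)\}+3a\big)\le(1-\de)/20;
\]
\item[(ii)] for every $p>0$ there is $r\in(0,a/20)$ such that $\sup_x\prob(|m-x|\le r)\le p$ for all small $u_0$.
\end{enumerate}

Consider the $M=\lfloor\Lambda\rfloor$ blocks $[(i-1)/\Lambda,i/\Lambda]$. Call a block \emph{peaked} if the supremum of $\xi$ on it exceeds both endpoint values by more than $3a$. Call a path typical if at least $M/2$ blocks are peaked and it has $\lesssim\Lambda/a^2$ $a$-exit times.

Fix a typical $z$, and let $x$ be its coordinate corresponding to $\xi$. The $a$-exit times of $z$ split $[0,1]$ into intervals $I_0,\dots,I_L$, with $L\lesssim M/a^2$. On each of them $x$ oscillates by at most $2a$.

Let $Z$ be $r$-close to $z$, and let a peaked block of $Z$ be matched with $[t,t']$, where $t\in I_j$ and $t'\in I_{j'}$. Then $\sup_{[t,t']}x$ exceeds $x(t)$ and $x(t')$ by at least $2a$. It therefore equals the supremum of $x$ over $I_j\cup\dots\cup I_{j'}$. So $j$ and $j'$ determine the supremum of $\xi$ on the block to within $r$.

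There are at most $2^{L+M}$ choices of the intervals matched with the block endpoints, and at most $2^M$ choices of the set of peaked blocks. By (ii),
\[
 \prob(Z\text{ is typical and $r$-close to }z)\le2^{L+2M}p^{M/2}\le e^{-M}
\]
for small $p=p(d,\de)$. Now \eqref{principle} gives $\Lambda\lesssim\hh$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
If Lemma \ref{l:line} or Lemma \ref{l:gauss} applies, take $u=1$. Otherwise \eqref{scales} gives $G(u_0)>2u_0\Lambda\ge u_0^3\Lambda(u_0)$. Then Lemma \ref{l:stairs} applies to $Z/u_0$ with $\eta=u_0^3$ and provides $u\in[u_0/8,u_0/4]$. All the radii and constants involved depend only on $d$ and $\de$. Since $h$ is non-increasing, the proposition follows.
\end{proof}

\section{The upper bound for $mm$-entropy}\label{s:upper}

We describe a path by a word that lists its successive moves, together with a martingale correction. Let $\Ent$ denote Shannon entropy. The next two lemmas are proved in Section \ref{s:proofs}. The first says that one letter of the alphabet need not be paid for.

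\begin{lemma}\label{l:word}
Let $w$ be a random finite word over a countable alphabet, in which the letter $a$ occurs $n_a$ times on average. Let $L\ge\max\{1,\sum_an_a\}$. Then, for any letter $o$,
\[
 \Ent(w)\le\sum_{a\ne o}n_a\ln\frac{2eL}{n_a}+\ln(2eL).
\]
\end{lemma}

The second says that the correction costs only its variance, with no logarithmic factor.

\begin{lemma}\label{l:skeleton}
Let $0=\tau_0<\tau_1<\dots$ be finite stopping times tending to infinity. Let $w=w_1w_2\dots$ be a random word with one letter for each $\tau_k\in(0,1)$. Let $U$ be a centered L\'evy process with respect to the filtration of $Z$, with jumps bounded by $2$ and $\E|U(1)|^2=v$. Assume that:
\begin{enumerate}
\item[a)] for a non-random function $\pi$ on words, $|Z(t)-U(t)-\pi(w_1\dots w_k)|\lesssim1$ whenever $\tau_k\le t<\min\{\tau_{k+1},1\}$;
\item[b)] for some $L\ge1$, the mean length of $w$ is $\lesssim L$, and from any finite stopping time the conditional mean wait for the next $\tau_k$ is $\lesssim1/L$.
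\end{enumerate}
Then $h(C,\de/2)\lesssim\Ent(w)+v+1$ for some $C\lesssim1$.
\end{lemma}

Fix $R$ with $G(R)\le\de/2$ for the original process. Let $u$ be small, and let $Z$ now be the graph of $X$ divided by $u$, so that $\Lambda\ge1/u$. We will show that
\begin{equation}\label{upperunit}
 h(C)\lesssim\varphi(1)+\ln(e\Lambda).
\end{equation}

\emph{1) Jumps recorded individually.} These are the jumps from a set $F$, which will be $F_1$ or $F_1\setminus A$. Delete those among them that exceed $R/u$. This changes the path on $[0,1]$ with probability at most $\de/2$, so it is enough to apply Lemma \ref{l:skeleton} to the modified process.

Let $W(t)$ be the sum of the retained jumps from $F$, and let $\lfloor W\rfloor$ be its coordinatewise integer part. The letter of such a jump consists of the cube $Q$ containing it and the increment of $\lfloor W\rfloor$. There are at most $2^n$ letters for each cube. Let $\mu_Q$ be the rate of retained jumps in $Q$. Our words will have mean length $\lesssim\Lambda$. By concavity, the contribution of these letters to the bound of Lemma \ref{l:word} is
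\begin{equation}\label{letters}
 \lesssim\sum_Q\mu_Q\ln\frac{e\Lambda}{\mu_Q}\lesssim\EE(F)+1 .
\end{equation}
To check the second inequality, note that for small $u$ at most $\Lambda^n$ cubes have $\mu_Q>0$, because $\nu$ is carried by a $d$-dimensional subspace. The cubes with $\mu_Q<\Lambda^{-n-1}$ thus contribute $\lesssim1$. For the others, $\ln(e\Lambda/\mu_Q)\lesssim\ln(e+\Lambda/(1+\mu_Q))$.

\emph{2) Motion along the drift.} Take $F=F_1$ and $U=Y^\perp$, so that $v=s_\perp^2$. Define an integer-valued process $q$ with $q(0)=0$ as follows. It stays constant while $Y^\parallel-q\in(-3,2)$. When $Y^\parallel-q$ leaves this interval upwards, $q$ increases by $2$; when it leaves downwards, $q$ decreases by $4$. After each move, $Y^\parallel-q\in[0,1]$.

Let the $\tau_k$ be the times of these moves and of the jumps of $W$; a.s.\ no two coincide. The moves of $q$ get the letters ``up'' and ``down''. The word determines the successive values of $q\ee+\lfloor W\rfloor$, so condition a) holds.

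Between consecutive moves, $Y^\parallel$ changes by at least $1$. By \eqref{exits} applied to $Y^\parallel$, the mean number of moves in $[0,1]$ is $\lesssim|b|+s_\parallel^2$. Next, restart $Y^\parallel$ from zero at a stopping time, and let $\tau$ be the wait for the next move, truncated at an arbitrary constant. Then $|Y^\parallel|\le6$ on $[0,\tau]$, and
\[
 \E Y^\parallel(\tau)=|b|\,\E\tau,\qquad
 \E Y^\parallel(\tau)^2=s_\parallel^2\,\E\tau+2|b|\,\E\int_0^\tau Y^\parallel(t)\,dt .
\]
Hence $(|b|+s_\parallel^2)\E\tau\lesssim1$. So condition b) holds with $L=|b|+s_\parallel^2+\sum_Q\mu_Q\le\Lambda$.

For finite $y\in[0,\theta]$, the process $\exp(-yY^\parallel)$ is a supermartingale. Thus, given the past at one move, the next move is ``down'' with probability at most $e^{-3\theta}$. The mean number of letters ``down'' is therefore $\lesssim\Lambda e^{-3\theta}$. Their contribution in Lemma \ref{l:word} vanishes if $\theta=\infty$, and otherwise is $\lesssim\Lambda e^{-3\theta}(1+\theta)\lesssim\Lambda e^{-2\theta}$. Taking ``up'' as the letter $o$ and using \eqref{letters}, we get
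\[
 h(C)\lesssim\Phi_0+\ln(e\Lambda).
\]

\emph{3) A staircase.} Let $A$ be as in the definition of $\Phi_A$, and put $m=\nu(A)$ and $F=F_1\setminus A$.

Suppose first that $|b|>m$. Then $\Lambda\le2|b|^2/m+s^2+\nu(F)\le2\Phi_A$. Since $A$ meets at most $2^n$ cubes, $\EE(A)\lesssim\Lambda$. Hence $\Phi_0\lesssim\Phi_A$, and step 2 suffices.

Suppose now that $|b|\le m$. Put $a=x_A+b/m$. Let $N_A(t)$ be the number of jumps from $A$ up to time $t$, and let $W_A(t)$ be their sum. The process $U=Y+W_A-aN_A$ is centered, its jumps are bounded by $2$, and
\[
 v=s^2+\frac{|b|^2}{m}+\int_A|x-x_A|^2\nu(dx).
\]
Let the $\tau_k$ be the jump times of $N_A$ and $W$. They form a Poisson process of rate $L\in[1,\Lambda]$, so b) holds. Give all jumps from $A$ the same letter $o$. The word determines the successive values of $aN_A+\lfloor W\rfloor$, so a) holds. The two lemmas and \eqref{letters} give $h(C)\lesssim\Phi_A+\ln(e\Lambda)$.

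This proves \eqref{upperunit}. Returning to $X$ and using \eqref{hH} and Lemma \ref{l:log}, we obtain $H^{mm}(Cu,\de)\lesssim\varphi(u)$ for all small $u$. As $H^{mm}$ is non-increasing in the radius, the upper bound of Theorem \ref{th1} follows.

\section{Proofs of lemmas and corollaries}\label{s:proofs}

We first record two properties of $\theta$:
\begin{equation}\label{theta}
 \Lambda(u)e^{-2\theta(u)}\le2V(u);\qquad\quad \theta(u)\ge1\ \Longrightarrow\ s_\parallel^2(u)\le3u|b(u)| .
\end{equation}
By scaling, take $u=1$. We have $\ln\E e^{-yY^\parallel(1)}\le-y|b|+y^2e^ys^2/2$. If $\theta<\infty$, this gives $2|b|\le\theta e^\theta s^2$, so $|b|e^{-2\theta}\le s^2$. The first property follows. The second follows from $e^{-y}-1+y\ge y^2/3$ for $|y|\le1$.

\subsection{Proof of Lemma \ref{l:log}}

Let $\Sigma\ne0$. By dominated convergence, $u|b(u)|\to0$. So by \eqref{theta}, for small $u$ either $\theta(u)<1$ or $s_\perp^2(u)\ge\frac12\tr\Sigma$. Also $\Phi_A(u)\ge u^{-2}\tr\Sigma$. Hence
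\begin{equation}\label{gausslow}
 \varphi(u)\ge e^{-2}u^{-2}\tr\Sigma .
\end{equation}

Let $\nu$ be infinite, and fix $\eta$ with $G(\eta)>0$. For small $u$, every cube $Q$ and every set $A$ meeting $F_\eta$ is contained in $F_{\eta/2}$. If $A$ meets $F_\eta$, then $\Phi_A(u)\ge u^{-2}/G(\eta/2)$. The other $\Phi_A(u)$, as well as $\Phi_0(u)$, are at least
\[
 \EE_u(F_\eta)\ge G(\eta)\ln\frac{1/u}{1+G(\eta)} .
\]
Thus $\liminf\varphi(u)/|\ln u|\ge G(\eta)$, and $G(\eta)$ can be made arbitrarily large. \qed

\subsection{Proof of Lemma \ref{l:word}}

Put $S=1+\sum_an_a\le2L$. Compare $w$ with a word whose letters are drawn independently with probabilities $n_a/S$, and which stops at each step with probability $1/S$. Gibbs' inequality gives
\[
 \Ent(w)\le\sum_an_a\ln(S/n_a)+\ln S .
\]
It remains to use $n_o\ln(S/n_o)\le S-n_o=1+\sum_{a\ne o}n_a$. \qed

\subsection{Proof of Lemma \ref{l:skeleton}}

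We use an idea of Aurzada and Dereich \cite{AD}: an update may be postponed to a simple dyadic point before the next update is due. Here it is applied to the counter
\[
 k(t)=\#\{k\ge1:\tau_k\le t\}
\]
in place of real time.

Let $\sigma_i$ be the $1$-exit times of $U$, and let $N=\#\{i\ge1:\sigma_i<1\}$. By orthogonality of martingale increments, $\E N\le v$. Put $U_i=\lfloor U(\sigma_i)\rfloor$ and $g_i=k(\sigma_{i+1})-k(\sigma_i)$. For $1\le i<N$, let $c_i$ be the least multiple of $2^{\lfloor\log_2(g_i+1)\rfloor}$ in the interval $[k(\sigma_i),k(\sigma_{i+1})]$. The \emph{code} of the path is
\[
 \chi=\big(w,(U_i,c_i)_{1\le i<N}\big).
\]

\emph{1) Paths with equal codes are close.} Choose $t_i\in[\sigma_i,\sigma_{i+1}]$ with $k(t_i)=c_i$. Since $k(\cdot)$ is right continuous, small shifts to the right make the $t_i$ strictly increasing and distinct from all $\tau_k$, while keeping $k(t_i)=c_i$ and $\sigma_i\le t_i<\min\{\sigma_{i+2},1\}$.

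Consider the step function that starts from $0$ and switches to $U_i$ at time $t_i$. It differs from $U$ by $\lesssim1$ on $[0,1)$. The code determines the order in which the $t_i$ and $\tau_k$ interlace. By a), it also determines $Z$, up to an error $\lesssim1$, on each interval between these points. Two paths with the same code are therefore $C$-close under the piecewise linear time change that matches the points. At $t=1$ we use that a.s.\ $Z$ has no jump.

\emph{2) The entropy of the code.} Let $D$ be the least of the numbers $1,2,4,\dots$ with $D\ge L/(v+1)$, and put $c_0=0$. For each $i$, write down three items with separators:
\begin{itemize}
\item the difference $U_i-U_{i-1}$, which takes $\lesssim1$ values;
\item the number $\lfloor c_i/D\rfloor-\lfloor c_{i-1}/D\rfloor\ge0$, in unary notation;
\item the binary expansion of the fractional part of $c_i/D$, which has at most $1+\log_2^+(D/(g_i+1))$ digits.
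\end{itemize}
The unary items have total mean length $\lesssim L/D\le v+1$. If $D=1$, there are no binary digits.

Let $D>1$, so that $v/L\le2/D$. For a positive integer $x$, let $S$ be the $x$-th of the times $\tau_k$ after $\sigma_i$. Optional stopping and b) give, on $\{\sigma_i<1\}$,
\[
 \prob(g_i<x\mid\mathcal F_{\sigma_i})\le\prob(\sigma_{i+1}\le S\mid\mathcal F_{\sigma_i})
 \le v\,\E(S-\sigma_i\mid\mathcal F_{\sigma_i})\lesssim\frac xD .
\]
Summing over $x=D,D/2,\dots,1$, we see that the conditional mean of $\log_2^+(D/(g_i+1))$ is $\lesssim1$. As $\{\sigma_i<1\}\in\mathcal F_{\sigma_i}$, the mean total number of digits is $\lesssim\E N\le v$.

The whole record is thus a word of mean length $\lesssim v+1$ over an alphabet of size $\lesssim1$. By Lemma \ref{l:word}, $\Ent(\chi)\lesssim\Ent(w)+v+1$.

Finally, let $p$ be the distribution of $\chi$. By Markov's inequality for $-\ln p(\chi)$, the codes with $p\ge\exp(-2\Ent(\chi)/\de)$ have total probability at least $1-\de/2$. There are at most $\exp(2\Ent(\chi)/\de)$ of them. \qed

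\subsection{Proof of Corollary \ref{cor1}}

From now on, implied constants may depend on $X$. By \eqref{theta}, and because the first coordinate of the graph is deterministic,
\begin{equation}\label{PhiPsi}
 \varphi(u)\le\Phi_0(u)\le3\Psi(u),\qquad s_\perp^2(u)\ge s^2(u)/|b(u)|^2 .
\end{equation}
The formula $V(u)=u^{-2}\tr\Sigma+\int\min\{1,|x|^2/u^2\}\,\nu(dx)$ shows that $V$ is non-increasing and that $\beta=\limsup_{u\to0}\ln V(u)/|\ln u|$. Let $\beta'$ be the upper limit in the corollary. Since $\Psi(u)\lesssim V(u)|\ln u|$, we have $\beta'\le\beta$.

Let $\beta\le1$. Then $|b(u)|\le u^{-o(1)}$ and $uG(u)\le u^{-o(1)}$. Therefore
\[
 \Phi_0(u)\ge\frac{V(u)}{|b(u)|^2}\ge u^{o(1)}V(u),\qquad
 \Phi_A(u)\ge V(u)-\nu(A)+\frac1{u^2\nu(A)}\ge u^{o(1)}V(u),
\]
uniformly in $A$. Now \eqref{lowerlocal} gives $\beta'\ge\beta$.

Let $\beta>1$. We claim that for every $T\ge1$ there is $\eta>0$ such that
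\begin{equation}\label{slow}
 \varphi(u)<\eta\Lambda(u)\quad\Longrightarrow\quad\Lambda(u)\le10\,t\,\Lambda(tu)\ \text{ for }1\le t\le T .
\end{equation}
Rescale so that $u=1$, and take $\eta$ small. If $\Phi_0<\eta\Lambda$, then $G+s_\perp^2<\eta\Lambda$ and $\theta\ge1$. By \eqref{theta}, $|b|\ge\Lambda/5$. Hence $|b(t)|\ge|b|-tG\ge\Lambda/10$.

If $\Phi_A<\eta\Lambda$, then $s^2+\nu(F_1\setminus A)<\eta\Lambda$ and $|b|\le\sqrt\eta\,\Lambda$, so $\nu(A)\ge\Lambda/2$. Either $G(t)\ge\Lambda/4$, which suffices, or $\nu(A\setminus F_t)\ge\Lambda/4$. Fix $x_0\in A$. Every $x\in A$ satisfies $\langle x,x_0\rangle\ge|x_0|^2/2\ge|x_0|/2$. So in the latter case
\[
 |b(t)|\ge\Lambda/8-\sqrt\eta\,\Lambda-T\eta\Lambda\ge\Lambda/10 .
\]
This proves \eqref{slow}.

Suppose that $\max\{1,\beta'\}<\gamma<\beta$. With $c$ from \eqref{lowerlocal}, choose $R>1$ such that $20R/c\le R^\gamma$, and let $T=R/c$. For small $\ep$, take $u$ from \eqref{lowerlocal}, so that $\varphi(u)\lesssim\ep^{-\gamma}$. By \eqref{scales} and by \eqref{slow} with $t=R\ep/u$,
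\[
 \Lambda(\ep)\le2\Lambda(u)\le\max\{C\ep^{-\gamma},\,R^\gamma\Lambda(R\ep)\}.
\]
Iteration shows that $\ep^\gamma\Lambda(\ep)$ is bounded near zero. This contradicts $\gamma<\beta$. \qed

\subsection{Proof of Corollary \ref{cor2}}

a) We show that $\varphi\asymp\Psi$; the upper bound is in \eqref{PhiPsi}.

If $X$ is symmetric, then $b(u)=(1,0)$, so $\Phi_0\ge\Psi$. The set $-A$ lies in $F_u\setminus A$ and has the same measure as $A$. Since $A$ meets at most $2^n$ cubes, \eqref{Elow} gives $\EE_u(A)\le2^n\EE_u(F_u\setminus A)$. Thus $\Phi_A\gtrsim\Psi$.

If $X$ has bounded variation, then $b(u)$ is bounded and $uV(u)\to0$. So $\Phi_0\gtrsim\Psi$ by \eqref{PhiPsi}. Moreover, $\EE_u(A)\lesssim\Lambda(u)\lesssim1/u\lesssim1/(u^2\nu(A))$, whence $\Phi_A\gtrsim\Psi$.

It remains to check that $\Psi(\ep)\lesssim\Psi(u)$ for $u\le\ep$. We have $V(\ep)\le V(u)\le\Psi(u)$ and $\Lambda(\ep)\le2\Lambda(u)$. A cube of side $u$ meets at most $2^n$ cubes of side $\ep$. Passing to the common refinement of the two partitions gives $\EE_\ep(F_\ep)\lesssim\EE_u(F_u)$.

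\smallskip
b), c) Suppose that $G(2^ju)\lesssim2^{-\gamma j}B$ whenever $j\ge0$ and $2^ju\le1$, where $\gamma>0$ is fixed. The shell $\{2^ju<|x|\le2^{j+1}u\}$ meets $\lesssim2^{jn}$ cubes. The function $\mu\mapsto\mu\ln(e+\Lambda(u)/\mu)$ is increasing and concave. Summing over the shells, we find
\begin{equation}\label{shells}
 \EE_u(F_u)\lesssim B\ln\big(e+\Lambda(u)/B\big)+|\ln u| ,
\end{equation}
where the last term accounts for the jumps exceeding $1$.

One may always take $B=u^{-2}$ and $\gamma=2$. Hence $\Psi(u)\lesssim u^{-2}$, which together with \eqref{gausslow} proves b).

In c), Karamata's theorem gives $s^2(u)\asymp u^2G(u)$, and Potter's bounds allow $B=G(u)$ and $\gamma=\alpha/2$; see \cite[Section 1.5]{BGT}. So by \eqref{shells},
\[
 \varphi(u)\lesssim G(u)\ln\big(e+\Lambda(u)/G(u)\big).
\]
Conversely, a set of diameter at most $u$ misses one of the sets $F_u\setminus F_{2u}$ and $F_{3u}$. Both have measure $\asymp G(u)$, so \eqref{Elow} gives the reverse inequality.

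The right side increases in $G(u)$ and in $\Lambda(u)$. By \eqref{scales} and regular variation, it is non-increasing in $u$ up to a constant factor, and it changes by a bounded factor when $u$ is multiplied by a constant. Theorem \ref{th1} now gives c). \qed

\subsection{Two examples}\label{s:examples}

Let $d=1$, $x_k=2^{-30^k}$ and $\ep_k=x_k^{10}$. Let $X$ be a centered process with $\Sigma=0$. Below, $\boldsymbol\delta_y$ is the unit mass at $y$, and $u\asymp\ep_k$.

First take
\[
 \nu=\sum_k\big(x_k^{-12}\boldsymbol\delta_{x_k^9}+x_k^{-7}\boldsymbol\delta_{-x_k^4}\big).
\]
Then $b(u)=(1,0)$ and $s^2(u)\lesssim x_k^{30}$. The set $A=\{x_k^9\}$ gives $\Phi_A(u)\lesssim x_k^{-8}$. Thus $H^{mm}(\ep_k,\de)\lesssim\ep_k^{-0.8}$, although a path makes about $\ep_k^{-1.2}$ jumps much larger than $\ep_k$.

Next take
\[
 \nu=\sum_k\big(x_k^{-14}(\boldsymbol\delta_{x_k^{11}}+\boldsymbol\delta_{-x_k^{11}})+x_k^{-7}\boldsymbol\delta_{-x_k^4}\big).
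\]
Now $G(u)\asymp x_k^{-7}$, $|b(u)|\asymp x_k^{-3}$, $s^2(u)\asymp x_k^8$ and $s_\perp^2(u)\asymp x_k^{14}$. Also $\theta(u)\ge x_k^{-1/2}$ for large $k$. So $\Phi_0$ gives $H^{mm}(\ep_k,\de)\lesssim\ep_k^{-0.7}|\ln\ep_k|$, although $s^2(u)/u^2\asymp\ep_k^{-1.2}$.

In both examples $\Psi$ overestimates the entropy by a power of $\ep_k$.

\section{Further research directions}

\subsection{Small uncovered mass}

In Theorem \ref{th1} the mass $\de$ is fixed, and the constants depend on it. The regime where $\ep$ and $\de$ both tend to zero, proposed in \cite{KL}, is not treated here. For a general L\'evy process it would require large deviation estimates for the code lengths of Section \ref{s:upper}. It is not clear whether the two descriptions used there remain sufficient.

\subsection{Other Skorokhod distances}

The lower bound relies on the fact that the $J$-distance matches jumps with jumps. The $M$-distances do not, and for them the staircase should lose its special role. It would be interesting to find the corresponding function of the triplet.

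\begin{thebibliography}{99}
\small

\bibitem{AD}
F. Aurzada, S. Dereich, The coding complexity of L\'evy processes, \emph{Found. Comput. Math.}, 2009, {\bf 9}, 359--390; arXiv:0707.3040.

\bibitem{ADSV}
F. Aurzada, S. Dereich, M. Scheutzow, C. Vormoor, High resolution quantization and entropy coding of jump processes, \emph{J. Complexity}, 2009, {\bf 25}, 163--187; arXiv:0712.0964.

\bibitem{BGT}
N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular variation, Cambridge University Press, 1987.

\bibitem{BG}
R.M. Blumenthal, R.K. Getoor, Sample functions of stochastic processes with stationary independent increments, \emph{J. Math. Mech.}, 1961, {\bf 10}, 493--516.

\bibitem{Esseen}
C.G. Esseen, On the concentration function of a sum of independent random variables, \emph{Z. Wahrsch. Verw. Gebiete}, 1968, {\bf 9}, 290--308.

\bibitem{KL}
V.O. Khamzin, M.A. Lifshits, Estimates of $mm$-entropy of a stable L\'evy process, 2026, arXiv:2605.28204.

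\bibitem{LP}
H. Luschgy, G. Pag\`es, Functional quantization rate and mean regularity of processes with an application to L\'evy processes, \emph{Ann. Appl. Probab.}, 2008, {\bf 18}, 427--469.

\bibitem{PRR}
E.C. Posner, E.R. Rodemich, H. Rumsey, Jr., Epsilon entropy of stochastic processes, \emph{Ann. Math. Statist.}, 1967, {\bf 38}, 1000--1020.

\bibitem{Pruitt}
W.E. Pruitt, The growth of random walks and L\'evy processes, \emph{Ann. Probab.}, 1981, {\bf 9}, 948--956.

\bibitem{Shannon}
C.E. Shannon, A mathematical theory of communication, \emph{Bell Syst. Techn. J.}, 1948, {\bf 27}, 379--423, 623--656.

\bibitem{Skor}
A.V. Skorokhod, Limit theorems for stochastic processes with independent increments, \emph{Theor. Probab. Appl.}, 1957, {\bf 2}, 138--171.

\bibitem{Tad}
A.A. Tadevosian, On the $mm$-entropy of distributions of Gaussian processes, \emph{Zap. Nauchn. Sem. POMI}, 2023, {\bf 525}, 122--133.

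\bibitem{VL}
A.M. Vershik, M.A. Lifshits, On $mm$-entropy of a Banach space with a Gaussian measure, \emph{Theor. Probab. Appl.}, 2023, {\bf 68}, 431--439.

\bibitem{VVZ}
A.M. Vershik, G.A. Veprev, P.B. Zatitskii, Dynamics of metrics in measure spaces and scaling entropy, \emph{Russian Math. Surveys}, 2023, {\bf 78}, 443--499.

\end{thebibliography}
\end{document}
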